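# A Short Proof of Probabilistic Stability for Sampling and Partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract—** Ebadi, Antignac and Sands bound the privacy cost of a recursively specified uniform sampling method by an exponential moment of the change that one new record causes in the sample. They state a companion bound for partitioning. We prove the sampling bound by a single chain of inequalities, using only the definition of differential privacy and the convexity of $1/t$. The argument needs no uniformity and applies to any recursively specified transformation, so partitioning needs no second analysis. It also shows that the partitioning formula, as published, is false without an assumption implicit in its original proof. We recover the formula under that assumption and prove a corrected one that always holds.

## 1. Introduction

A system that answers private queries on a random sample must know what to charge for the sampling step. The main theorem of Ebadi, Antignac and Sands [4, Theorem 4.3] gives a general rule. Suppose that a uniform sampling method updates its sample $K$ to a random sample $K'$ when a record arrives. According to the theorem, an $\epsilon$-differentially private query on the sample costs at most

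$$\ln\sum_{i\in\mathbb N}e^{i\epsilon}\,\Pr\big[|K\,\Delta\,K'|=i\big], \tag{1}$$

and parallel queries on the sample and its complement cost at most

$$\ln\sum_{i\in\mathbb N}e^{(i+|i-1|)\epsilon}\,\Pr\big[|K\,\Delta\,K'|=i\big]. \tag{2}$$

The proof in [4, Appendix B] expands a ratio of two mixtures and cancels their weights by uniformity. It then groups the samples by Hamming distance, applies privacy to each group, and invokes an inequality for ratios of sums. The calculation is carried out a second time for partitions.

Our aim is a proof with fewer steps. The savings are of three kinds.

- **No ratio of mixtures.** We compare probabilities at a fixed $K$ and average last. This removes the cancellation, the distance classes and the ratio inequality, along with the uniformity hypothesis.
- **One update for both directions.** Privacy must hold for deletion as well as insertion. The closest general coupling argument [3] needs a separate moment bound for each direction. By convexity, the bound for insertion is enough.
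- **One argument for both operations.** A partition is a dataset whose records carry a tag. Its analysis reduces to counting the tags that change.

The last point exposes an error in (2). After fixing definitions (Section 2), we give a counterexample with two records (Section 3). We then prove (1) in full, prove the corrected form of (2), and apply both to the usual methods of sampling without replacement (Section 4).

## 2. Preliminaries

**Differential Privacy.** A dataset is a finite set of records. We write $D+x$ for $D\cup\{x\}$, always with $x\notin D$. Two datasets are *neighbours* when their symmetric difference has one element. Samples may also be finite multisets, in which case $|A\,\Delta\,B|$ is the sum of the absolute differences of the multiplicities. In examples and lower bounds, the records are the natural numbers.

**Definition 1** (Differential privacy). A mechanism $M$ is *$\epsilon$-differentially private* if $\Pr[M(A)\in S]\le e^\epsilon\Pr[M(B)\in S]$ for all neighbours $A,B$ and all events $S$.

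**Transformations.** A *randomised transformation* $T$ maps each dataset to a random dataset or multiset with a discrete distribution.

**Definition 2** (Probabilistic stability [4]). $T$ is *$\sigma$-probabilistically stable* if $M\circ T$ is $\sigma(\epsilon)$-differentially private whenever $M$ is $\epsilon$-differentially private.

Thus $\sigma$ is an upper bound, and an infinite value asserts nothing. We call $\sigma$ *exact* if it cannot be lowered at any $\epsilon>0$.

**Definition 3** (Recursive form). A family $\psi$ of randomised functions is a *recursive form* of $T$ if, for all $D$ and $x$, drawing $K$ from $T(D)$ and then $K'=\psi_D(K,x)$ with fresh coins gives $K'$ the distribution of $T(D+x)$. A *state* is a triple $(D,x,K)$ with $\Pr[T(D)=K]>0$.

Expressions (1) and (2) depend on the state, which [4] leaves free. A stability bound cannot depend on the data, so we take their suprema over all states. Averaging over $K$ instead would make (1) false (Appendix A.2).

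**Sampling and Partitioning.** A *sampling method* is a transformation whose output contains only records of its input. It is *uniform* if, on each input, all its possible outputs are equally likely. As [4] points out, this includes deterministic methods. It is *without replacement* if its output is always a subset of its input. In that case the associated partitioning $\hat T$ draws $K$ from $T(D)$ and returns $(K,D\setminus K)$.

We identify a pair $(A_1,A_2)$ with the dataset of tagged records

$$(A_1\times\{1\})\cup(A_2\times\{2\}).$$

Two pairs are then neighbours exactly when they agree in one component and are neighbours in the other. This is the relation used in [4], following [8].

A *parallel query* $\langle M_1,M_2\rangle$ runs $M_1$ on $A_1$ and $M_2$ on $A_2$ with independent coins. It is $\epsilon$-differentially private if both components are, as one sees by conditioning on the answer for the unchanged component.

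## 3. Partitioning with Skip

Before proving the theorem, we show why its second half needs amending. Let $\mathrm{Skip}(D)$ be $D$ without its least element, with $\mathrm{Skip}(\emptyset)=\emptyset$. This method is deterministic, hence uniform.

**The predicted cost.** A recursive form is given by $K'=\emptyset$ if $D=\emptyset$, and $K'=K\cup\{\max(x,\min D)\}$ otherwise. The distance $i=|K\,\Delta\,K'|$ is always $0$ or $1$, so $i+|i-1|=1$. Formula (2) therefore equals $\epsilon$ in every state, and it does not matter how its free variables are read.

**The actual cost.** The neighbours $\{2\}$ and $\{1,2\}$ are partitioned as

$$(\emptyset,\{2\})\qquad\text{and}\qquad(\{2\},\{1\}).$$

These pairs are at distance $3$, and Appendix A.1 gives a parallel query that loses exactly $3\epsilon$ on them. So (2) is false as stated.

The proof in [4] asserts that the complement moves by $|i-1|$ when the sample moves by $i$. This holds exactly when $x\in K'$ or $K'=K$, so we give that assumption a name.

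**Definition 4** (Passive recursion). A recursive form is *passive* if, in every state and with probability one, $x\in K'$ or $K'=K$. In words, a record that is not selected leaves the sample untouched.

## 4. Sampling and Partitioning

### 4.1. From Recursion to Stability

**Theorem 4.1.** *Let $T$ be a randomised transformation, uniform or not, with a recursive form $\psi$, and write $K'=\psi_D(K,x)$. Below, suprema range over states and expectations are over the coins of $\psi$.*

*(a) $T$ is $\sigma$-probabilistically stable for*

$$\sigma(\epsilon)=\ln\sup\mathbb E\big[e^{\epsilon|K\Delta K'|}\big],$$

*which is bound (1).*

*(b) If $T$ samples without replacement, then $\hat T$ is $\hat\sigma$-probabilistically stable for*

$$\hat\sigma(\epsilon)=\ln\sup\mathbb E\big[e^{\epsilon(1+2J)}\big],\qquad J=\big|(K\,\Delta\,K')\setminus\{x\}\big|.$$

*Proof.* (a) Suppose $c=e^{\sigma(\epsilon)}$ is finite. Fix an $\epsilon$-differentially private $M$ and an event $S$, and put $f(A)=\Pr[M(A)\in S]$. Fix a state and put $W=e^{\epsilon|K\Delta K'|}$, so that $\mathbb E[W]\le c$.

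Passing from $K$ to $K'$ one record at a time, Definition 1 gives $f(K)/W\le f(K')\le f(K)\,W$. By convexity, $\mathbb E[1/W]\ge 1/\mathbb E[W]\ge 1/c$. Hence

$$\frac{f(K)}{c}\;\le\;f(K)\,\mathbb E[1/W]\;\le\;\mathbb E[f(K')]\;\le\;f(K)\,\mathbb E[W]\;\le\;c\,f(K).$$

Averaging over $K$ drawn from $T(D)$ yields

$$c^{-1}\Pr[M(T(D))\in S]\;\le\;\Pr[M(T(D+x))\in S]\;\le\;c\,\Pr[M(T(D))\in S].$$

(b) The update $(K,D\setminus K)\mapsto(K',(D+x)\setminus K')$ is a recursive form of $\hat T$. The new record gains one tag, and each of the $J$ old records that change side loses one tag and gains another. The update thus has distance $1+2J$, and (a) applies to $\hat T$. □

**Corollary 4.2** (The published partitioning formula). *If $\psi$ is passive, $\hat\sigma$ equals bound (2). For arbitrary $\psi$, bound (2) is valid after adding $2\epsilon$, and no smaller addition suffices in general.*

*Proof.* Let $i=|K\,\Delta\,K'|$. If $K'=K$, then $J=i=0$. If $x\in K'$, then $J=i-1\ge0$. In both cases $1+2J=i+|i-1|$. Otherwise $J=i\ge1$, and $1+2J=i+|i-1|+2$. Section 3 shows that the whole of $2\epsilon$ can be needed. □

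This completes the proof of the main theorem. The remaining subsections are applications.

### 4.2. Fixed Size Sampling Without Replacement

We first treat all methods that choose a uniformly random subset whose size is determined by $|D|$. Let $N=|D|+1$. Suppose that the sample size is $k$ on $D$, and either $k$ or $k+1$ on $D+x$. We use the following updates.

- **Constant step.** With probability $k/N$, replace a uniformly random member of $K$ by $x$. Otherwise keep $K$. This is the reservoir update [13].
- **Growing step.** With probability $(k+1)/N$, add $x$. Otherwise add a uniformly random member of $D\setminus K$.

Put $g(t)=1-t+te^{2\epsilon}$, which is nondecreasing in $t$.

**Proposition 4.3.** *These updates produce the required distribution. Their moments are as follows, and each entry is attained as a ratio of output probabilities on $D+x$ and $D$ by an $\epsilon$-differentially private query.*

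| Step | Sampling: $\mathbb E[e^{\epsilon\lvert K\Delta K'\rvert}]$ | Partitioning: $\mathbb E[e^{\epsilon(1+2J)}]$ |
|---|---|---|
| Constant | $g(k/N)$ | $e^\epsilon g(k/N)$ |
| Growing | $e^\epsilon$ | $e^\epsilon g\big(1-(k+1)/N\big)$ |

The proof is in Appendix B.

Now let $R_n$, for $n\ge1$, select $\min(n,|D|)$ records. If $|D|<n$, the step is growing with $k+1=N$, and both moments equal $e^\epsilon$. Otherwise the step is constant, and $k/N$ has maximum $n/(n+1)$. Since $g(n/(n+1))\ge g(1/2)\ge e^\epsilon$, the exact stability is

$$\sigma(\epsilon)=\ln\frac{ne^{2\epsilon}+1}{n+1},$$

which is the bound of [4, Theorem 4.5].

**Partitioning Property.** The last column gives the exact value

$$\hat\sigma(\epsilon)=\ln\frac{ne^{3\epsilon}+e^\epsilon}{n+1}.$$

This confirms the bound $3\epsilon$ of [4, Theorem 4.6]. The finer expression in the proof of that theorem has $1$ where $e^\epsilon$ is needed.

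### 4.3. Fraction Sampling

Let $P_p$, for $0<p<1$, select $\lfloor p|D|\rfloor$ records. Both kinds of step occur infinitely often. Along the constant steps, $k/N$ is at most $p$ and tends to $p$. The exact stability is therefore

$$\sigma(\epsilon)=\ln\max\{e^\epsilon,\;g(p)\},$$

which improves the bound $\epsilon+\ln g(p)$ of [4, Theorem 4.7].

**Partitioning Property.** At a growing step, $N=\lceil(k+1)/p\rceil\le(k+1)\lceil1/p\rceil$, with equality when $k=0$. The largest value of $1-(k+1)/N$ is thus $1-1/\lceil1/p\rceil$, and the exact stability is

$$\hat\sigma(\epsilon)=\epsilon+\ln g\Big(\max\Big\{p,\;1-\frac1{\lceil1/p\rceil}\Big\}\Big).$$

A growing step can select an old record while rejecting the new one, so this recursion is not passive. The difference matters here. For $p=1/4$, the exact cost is $\tfrac52\epsilon+O(\epsilon^2)$ as $\epsilon\to0$, whereas the bound in [4, Section 4.4] is $\tfrac32\epsilon+O(\epsilon^2)$.

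### 4.4. Bernoulli Sampling

Suppose each record is selected independently with probability $b$. Then $K'=K+x$ with probability $b$, and $K'=K$ otherwise. Theorem 4.1 gives the known amplification bound $\sigma(\epsilon)=\ln(1-b+be^\epsilon)$ [6]. This method is uniform only for $b\in\{0,\frac12,1\}$, so removing the uniformity hypothesis is what brings the other rates within the theorem.

**Partitioning Property.** No old record changes side. Hence $J=0$ and $\hat\sigma(\epsilon)=\epsilon$, which is [4, Theorem 4.8].

## 5. Related work

Probabilistic stability, the use of recursive forms and bound (1) are due to Ebadi et al. [4]. Their proof, like ours, applies privacy one record at a time, a step usually called group privacy. They describe the lower inequality as similar to the upper one and omit it. Repeating their calculation produces $\mathbb E[1/W]$, so the convexity step is needed there too.

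Amplification by Bernoulli sampling goes back to Kasiviswanathan et al. [5], Smith [10] and Li et al. [6]; see Steinke [12] for a survey. Our proof follows the pattern of the elementary argument for that case, in which $W$ takes only the values $1$ and $e^\epsilon$.

Song et al. [11] calibrate noise to the largest displacement in a coupling. Ding [3, Theorem 2] relaxes this to conditional exponential moments, for additive noise in the Pufferfish framework. This is the closest general argument we know, and the right half of our chain is the same estimate. Ding imposes two moment conditions, one given each end of the coupling, and the second is not available under the hypotheses of Theorem 4.1. For Bernoulli sampling, for instance, conditioning on a sample that contains $x$ gives a moment of at least $e^\epsilon$ under any coupling, and the amplification is lost. The left half of our chain dispenses with that condition.

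Balle et al. [1] analyse subsampling through maximal couplings, privacy profiles and a strengthened joint convexity of divergences. Schuchardt et al. [9] extend this approach by conditional optimal transport, and Miranda-Pascual et al. [7] give bounds for general record suppression. These works cover approximate privacy, which we do not. Bun et al. [2] show that data-dependent sample sizes and cluster sampling can prevent amplification.

None of the ingredients of our proof is new. Our contribution is to reduce both halves of the theorem to one estimate, and to correct the second half.

## 6. Conclusion

The stability theorem for recursive sampling follows from group privacy and convexity, applied before averaging over the old sample. This proves the sampling bound of [4] under weaker hypotheses. Partitioning is an instance of the same bound, at distance $1+2J$. The published partitioning formula agrees with this for passive recursions and can otherwise understate the cost by as much as $2\epsilon$.

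## Appendix A.

### A.1. A Query That Exceeds the Published Bound

For a fixed dataset $B$, let $Q_B(A)$ answer *yes* with probability $\frac12e^{-\epsilon|A\Delta B|}$, and *no* otherwise. On two neighbours, the probabilities $u\le v\le\frac12$ of *yes* satisfy $v\le e^\epsilon u$. Also

$$v-u\le(e^\epsilon-1)u\le(e^\epsilon-1)(1-v),$$

so $1-u\le e^\epsilon(1-v)$. Thus $Q_B$ is $\epsilon$-differentially private.

The parallel query $\langle Q_{\{2\}},Q_{\{1\}}\rangle$ answers (*yes*, *yes*) with probability $\frac14$ on $(\{2\},\{1\})$, and with probability $\frac14e^{-3\epsilon}$ on $(\emptyset,\{2\})$. The ratio is $e^{3\epsilon}$, as claimed in Section 3.

### A.2. The Supremum Cannot Be Replaced by an Average

We adapt the two-cluster example of [2, Section 4]. Let $T(D)$ be $\emptyset$ or $D$ according to a fair coin. This method is uniform. For $D\ne\emptyset$, update $\emptyset$ to $\emptyset$ and $D$ to $D+x$. For $D=\emptyset$, toss the coin. For all $D$ and $x$, the average over $K$ of the sum in (1) is $(1+e^\epsilon)/2$.

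However, with $N=|D|+1$, the probabilities that $Q_{D+x}\circ T$ answers *yes* on $D+x$ and on $D$ have ratio

$$\frac{1+e^{-N\epsilon}}{e^{-\epsilon}+e^{-N\epsilon}}.$$

For $\epsilon>0$, this tends to $e^\epsilon>(1+e^\epsilon)/2$ as $N\to\infty$.

## Appendix B.

### Constant and Growing Steps

*Proof of Proposition 4.3.* Let $k'\in\{k,k+1\}$ be the new sample size, and let $K$ be a uniform $k$-subset of $D$. Under either update, $K'$ has size $k'$, contains $x$ with probability $k'/N$, and has a distribution invariant under permutations of $D$. These permutations act transitively on the $k'$-subsets of $D+x$ that contain $x$, and also on those that do not. The three properties therefore determine the distribution. A uniform $k'$-subset of $D+x$ has all three, so $K'$ is uniform.

**Constant step.** With probability $k/N$ we have $|K\,\Delta\,K'|=2$ and $J=1$. Otherwise both are $0$. This gives the first row of the table.

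To attain it, run $Q_{\{x\}}$ on the sample and $Q_{D+x}$ on the complement. Before the update, neither probability of *yes* depends on $K$. The update multiplies the first by $e^{2\epsilon}$ if $x$ is selected, and by $1$ otherwise. It always multiplies the second by $e^\epsilon$. The ratios for *yes* on the sample and for (*yes*, *yes*) on the partition are thus $g(k/N)$ and $e^\epsilon g(k/N)$.

**Growing step.** Here $|K\,\Delta\,K'|=1$ always. We have $J=1$ with probability $1-(k+1)/N$, and $J=0$ otherwise. This gives the second row.

To attain it, run $Q_{D+x}$ on the sample and $Q_{\{x\}}$ on the complement. Again neither initial probability depends on $K$. The update always multiplies the first by $e^\epsilon$. It multiplies the second by $e^{2\epsilon}$ if $x$ is not selected, and by $1$ otherwise. The ratios are $e^\epsilon$ and $e^\epsilon g\big(1-(k+1)/N\big)$. □
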